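# The optimal block shape for subsampling variance estimation of planar point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampling estimator of the covariance matrix of a point process statistic depends on the shape, the size and the overlap of the blocks. We optimise all three, for blocks that are translates of one dilated template. The point process is stationary and α-mixing, and the statistic has finite range and satisfies moment and non-degeneracy conditions. In the isotropic planar case, fully overlapping discs minimise the asymptotic mean squared error, and no other shape does. Without isotropy, the same holds for the error averaged over the orientation of the template. The proof rests on a sharp isoperimetric inequality: every planar set $B$ with finite area, finite perimeter $P(B)$ and covariogram $g_B$ satisfies $P(B)^2\int g_B^2\ge(4\pi-\frac{64}{3\pi})|B|^4$. In dimensions $d\ge3$ we prove only that balls are optimal up to the factor $64/27$, while cubes lose a factor at least of order $d$.

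*Keywords:* α-mixing, block shape, covariogram, isoperimetric inequality, spatial point process, subsampling.

## 1 Introduction

Consider a point process $\mathbf X$ on $\mathbb R^d$ and, for bounded $A\subset\mathbb R^d$, the statistic

$$T_A=\sum^{\neq}_{u_1,\dots,u_p\in\mathbf X\cap A}h(u_1,\dots,u_p),\tag{1.1}$$

where $h$ takes values in $\mathbb R^q$ and the sum is over distinct points. Biscio and Waagepetersen (2018) estimate the normalised covariance matrix of $T_W$, for an observation window $W$, by the empirical covariance matrix of the same statistic on blocks inside $W$. They prove consistency for rectangular blocks, use squares in their simulations, and leave the shape, size and overlap of the blocks to the user. A point pattern, unlike lattice data, comes with no coordinate axes that would favour rectangles. We therefore ask which shape is best among all shapes.

The other two choices have a long history. Carlstein (1986) and Künsch (1989) treated disjoint and overlapping blocks for time series, Sherman (1996) treated lattice data, and Politis and Sherman (2001) treated marked point processes. The closest work is Nordman and Lahiri (2004). For lattice data they expand the bias and the variance for a general template, derive the optimal size, and evaluate the constants for a list of shapes. Our Theorem 3.1 is a point process counterpart of their expansions, with arbitrary block positions. We know of no earlier optimisation over all shapes.

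The shape leads to a variational problem. Let $g_B(z)=|B\cap(B+z)|$ be the covariogram of the template $B$, and put $\mathcal E(B)=\int g_B^2$. Under isotropy the bias is governed by the perimeter $P(B)$ and the variance by $\mathcal E(B)$. After optimising size and overlap, the mean squared error is proportional to a power of

$$\mathcal J(B)=\frac{P(B)^d\,\mathcal E(B)}{|B|^{d+2}}.\tag{1.2}$$

At given volume the ball minimises $P$, but it *maximises* $\mathcal E$ (see Christ, 2015, for the maximisers and their stability). The ball thus has the smallest bias and the largest variance, and symmetrisation does not decide the matter. Our main result is that in the plane discs are the only minimisers of $\mathcal J$. Neither convexity nor connectedness is assumed.

A similar competition, between perimeter and Coulomb energy, occurs in the liquid drop problem solved by Chodosh and Gianocca (2026). That energy is quadratic in the indicator function of the set, whereas $\mathcal E$ is quartic. Our inequality also has an information theoretic analogue: Courtade (2016, equation (32)) bounds the deficit in the entropy power inequality by the deficit in Stam's inequality. We use neither result.

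Section 2 fixes notation and Section 3 gives the mean squared error. The isoperimetric inequality is stated in Section 4 and applied to subsampling in Section 5. Section 6 discusses the limits of the results. The longer proofs are in the appendices.

## 2 Mixing point processes and block templates

Throughout, $d\ge2$. We write $|\cdot|$ for Lebesgue measure and for the Euclidean and Frobenius norms, $\mathrm d$ for the distance in the maximum norm, and $A\oplus r=\{x:\mathrm d(x,A)\le r\}$. The cells $C(\mathbf l)=\mathbf l+(-1/2,1/2]^d$, $\mathbf l\in\mathbb Z^d$, partition $\mathbb R^d$. The Euclidean unit ball is $D$, and $\mathrm d\vartheta$ is the uniform distribution on the rotation group.

The mixing coefficient $\alpha_c(r)$ is the supremum of $|\mathbb P(F_1\cap F_2)-\mathbb P(F_1)\mathbb P(F_2)|$ over events $F_i\in\sigma(\mathbf X\cap A_i)$, where $|A_1|,|A_2|\le c$ and $\mathrm d(A_1,A_2)\ge r$.

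The perimeter $P(B)$ is the total variation of $\mathbf 1_B$. A *template* is a bounded Borel set $B\ni0$ with $|B|>0$ and $|\partial B\oplus r|=O(r)$ as $r\to0$. Since $B\triangle(B+z)\subset\partial B\oplus|z|$, templates have finite perimeter.

For an invertible matrix $M$ we have $\mathcal E(MB)=|\det M|^3\mathcal E(B)$, so $\mathcal J$ is invariant under similarities. By Plancherel's theorem,

$$\mathcal E(B)=(2\pi)^{-d}\int|\widehat{\mathbf 1_B}|^4.\tag{2.1}$$

## 3 Mean squared error of the subsampling estimator

Write $u=(u_1,\dots,u_p)$ and $Z(\mathbf l)=\sum^{\ne}_{u\in\mathbf X^p}\mathbf 1\{u_1\in C(\mathbf l)\}h(u)$. We make the following assumptions.

($\mathcal H1$) $\mathbf X$ is stationary, $h$ is measurable and translation invariant, and for some $R\ge0$, $h(u)=0$ unless $\mathrm d(u_i,u_1)\le R$ for all $i$.

($\mathcal H2$) For some $\epsilon>0$, $\sum^{\ne}_{u\in\mathbf X^p}\mathbf 1\{u_1\in C(\mathbf 0)\}|h(u)|$ has a finite moment of order $4+\epsilon$.

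($\mathcal H3$) $\sum_{r\ge1}r^{3d-1}\alpha_{3v}(r)^{\epsilon/(4+\epsilon)}<\infty$, where $v=(1+2R)^d$.

($\mathcal H4$) The matrix $\Sigma=\sum_{\mathbf l}\operatorname{Cov}(Z(\mathbf 0),Z(\mathbf l))$ is not zero.

We observe $\mathbf X$ in $W_n=[0,n]^d$ and estimate $\varsigma_n=\operatorname{Var}T_{W_n}/|W_n|$. A *design* consists of a template $B$, scales $b_n$, and finitely supported probability measures $\nu_n$ on $\{t:B_n+t\subset W_n\}$, where $B_n=b_nB$. The estimator, normalised by volume, is

$$\hat\varsigma_n=\frac1{|B_n|}\int(T_{B_n+t}-\bar T_n)(T_{B_n+t}-\bar T_n)^T\,\nu_n(\mathrm dt),\qquad\bar T_n=\int T_{B_n+t}\,\nu_n(\mathrm dt).$$

The design has *full overlap* if $\nu_n$ is uniform on the points $t\in\mathbb Z^d$ with $B_n+t\subset W_n$. Put

$$\Theta_n=\iint\frac{g_B((s-t)/b_n)^2}{|B|^2}\,\nu_n(\mathrm ds)\,\nu_n(\mathrm dt).$$

For $N$ disjoint blocks with equal weights, $\Theta_n=1/N$. All designs are assumed to satisfy

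($\mathcal S$) $b_n\to\infty$, $b_n/n\to0$ and $\Theta_n\to0$.

**Theorem 3.1.** *Assume ($\mathcal H1$)–($\mathcal H4$) and let $\tau=|\Sigma|^2+(\operatorname{tr}\Sigma)^2$.*

*(i) For every template $B$, the limit $\Lambda(B)=\lim_{b\to\infty}b^{1-d}(|bB|\Sigma-\operatorname{Var}T_{bB})$ exists. There is a matrix $\Lambda_0$, not depending on $B$, with $\int\Lambda(\vartheta B)\,\mathrm d\vartheta=P(B)\Lambda_0$.*

*(ii) For every design,*

$$\mathbb E|\hat\varsigma_n-\varsigma_n|^2=\frac{|\Lambda(B)|^2}{|B|^2b_n^2}+\tau\Theta_n+o(b_n^{-2}+\Theta_n).$$

*(iii) For every design, $\Theta_n\ge(1+o(1))(b_n/n)^d\mathcal E(B)/|B|^2$. Under full overlap, equality holds whenever $b_n\to\infty$ and $b_n/n\to0$.*

Minimising over $b_n$ in (ii) and (iii) gives the best error available with a given template.

**Corollary 3.2.** *Under ($\mathcal H1$)–($\mathcal H4$), every design with template $B$ satisfies*

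$$\liminf_{n\to\infty}n^{\frac{2d}{d+2}}\,\mathbb E|\hat\varsigma_n-\varsigma_n|^2\ \ge\ \mathcal R(B):=\Big(1+\frac2d\Big)\bigg(\frac{d\,\tau\,|\Lambda(B)|^d\,\mathcal E(B)}{2|B|^{d+2}}\bigg)^{\frac2{d+2}}.$$

*If $\Lambda(B)\ne0$, the limit equals $\mathcal R(B)$ under full overlap with $b_n^{d+2}=2|\Lambda(B)|^2n^d/(d\tau\mathcal E(B))$.*

## 4 Isoperimetric inequality for the covariogram

**Theorem 4.1.** *Let $B\subset\mathbb R^2$ be measurable with $0<|B|<\infty$ and $P(B)<\infty$, and let $I=P(B)^2/(4\pi|B|)$. Then*

$$\mathcal J(B)\ge\mathcal J(D)\Big\{1+\frac1{200}\Big(1-\frac1I\Big)\Big\},\qquad\mathcal J(D)=4\pi-\frac{64}{3\pi}.\tag{4.1}$$

*In particular $\mathcal J(B)\ge\mathcal J(D)$, with equality if and only if $B$ is a disc up to a null set.*

**Remark 4.2.** Let $e_0=1-16/(3\pi^2)$. Theorem 4.1 and Riesz's rearrangement inequality give

$$e_0/I\ \le\ \mathcal E(B)/|B|^3\ \le\ e_0.$$

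The outer terms give the classical isoperimetric inequality $I\ge1$. In the lower bound, $I$ cannot be replaced by $I^\gamma$ with $\gamma<1$. Indeed, $N$ unit discs whose centres have well separated differences have $I=N$ and $\mathcal E(B)=(2N^2-N)\mathcal E(D)$. For these sets $\mathcal J(B)=(2-1/N)\mathcal J(D)$, so $\mathcal J$ can stay bounded arbitrarily far from a disc.

In higher dimensions we have a weaker result.

**Proposition 4.3.** *For every measurable $B\subset\mathbb R^d$ with $0<|B|<\infty$ and $P(B)<\infty$, we have $\mathcal J(B)\ge(27/64)^{d/2}\mathcal J(D)$. Moreover, $\mathcal J([0,1]^d)\ge(3d/(2\pi e))^{d/2}\mathcal J(D)$.*

## 5 Optimal block shape

Let $\bar{\mathcal R}(B)=\int\mathcal R(\vartheta B)\,\mathrm d\vartheta$. We speak of the *isotropic case* if both $h$ and the law of $\mathbf X$ are rotation invariant. Then $\Lambda(B)=P(B)\Lambda_0$ and $\bar{\mathcal R}(B)=\mathcal R(B)$.

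**Theorem 5.1.** *Assume ($\mathcal H1$)–($\mathcal H4$) and $\Lambda_0\ne0$, and let $B$ be a template.*

*(i) If $d=2$, then*

$$\bar{\mathcal R}(B)\ge\mathcal R(D)=2|\Lambda_0|\sqrt{\tau\Big(4\pi-\frac{64}{3\pi}\Big)},$$

*with equality if and only if $B$ is a disc up to a null set. The value $\mathcal R(D)$ is attained by fully overlapping discs of radius $2(|\Lambda_0|n)^{1/2}(\tau\mathcal J(D))^{-1/4}$.*

*(ii) If $d\ge3$, then $\mathcal R(D)\le\frac{64}{27}\bar{\mathcal R}(B)$, while $\bar{\mathcal R}([0,1]^d)\ge(3d/(2\pi e))^{d/(d+2)}\,\mathcal R(D)$.*

*Proof.* The function $\Lambda\mapsto|\Lambda|^{2d/(d+2)}$ is convex. By Jensen's inequality and Theorem 3.1(i),

$$\bar{\mathcal R}(B)\ge\mathcal R(D)\,\{\mathcal J(B)/\mathcal J(D)\}^{2/(d+2)},\tag{5.1}$$

with equality for balls and in the isotropic case. Now apply Theorem 4.1, Proposition 4.3 and Corollary 3.2. □

In the isotropic case the ratio $\mathcal R(B)/\mathcal R(D)$ depends neither on the process nor on the statistic. The table gives this ratio, each design being used at its own optimal size. It uses the values of $\mathcal E(B)/|B|^3$ in Nordman and Lahiri (2004, Tables 2 and 3), and $\Theta_n\sim b_n^2/n^2$ for disjoint squares tiling the window.

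| Blocks | $d$ | Asymptotic error relative to overlapping balls |
|---|---|---|
| Overlapping squares | 2 | 1.11 |
| Overlapping equilateral triangles | 2 | 1.20 |
| Disjoint squares | 2 | 1.66 |
| Overlapping cubes | 3 | 1.25 |

**Remark 5.2.** Let $d=2$ and let $T_A$ count the points in $A$. Suppose $\mathbf X$ has intensity $\lambda$ and pair correlation function $g$, with $\int(1+|z|)|g(z)-1|\,\mathrm dz<\infty$. Then

$$\Lambda_0=\frac{\lambda^2}\pi\int|z|\,(g(z)-1)\,\mathrm dz.$$

Hence $\Lambda_0\neq0$ for stationary log-Gaussian Cox processes with exponential covariance and for determinantal processes with Gaussian kernel. These processes are positively and negatively associated, respectively, so ($\mathcal H3$) follows from the mixing bounds of Poinas et al. (2019).

## 6 Discussion

Theorem 5.1(i) identifies the best shape in the isotropic planar case. For an anisotropic process it shows that the disc is best on average over the orientation of the template, and hence also in the worst orientation. If the anisotropy is known, a suitably oriented template may do better.

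The result has several limits. It concerns stationary processes, whereas Biscio and Waagepetersen (2018) prove consistency without stationarity. It concerns the leading term of the mean squared error, and says nothing about the finite sample coverage studied in their simulations. When $\Lambda_0=0$, as for counts of a Poisson process, the theorem does not apply. The comparison is among unweighted blocks, and tapering within blocks can reduce the order of the bias (Paparoditis and Politis, 2001).

We conjecture that balls minimise $\mathcal J$ for $d\ge3$ as well, but we have not proved this. Appendix C uses the arc length parametrisation of a curve and is specific to the plane.

---

Appendix A is probabilistic, and Appendices B–D are geometric and independent of it. Two auxiliary lemmas are proved in Appendix E.

## A Proof of Theorem 3.1

Constants $c$ may depend on $\mathbf X$, $h$ and $B$, and can be chosen uniformly over rotations of $B$. The function $\omega$ is that of Lemma E.1.

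### Part (i)

By ($\mathcal H2$) there is a locally finite, translation invariant, matrix valued measure $\Gamma$ on pairs $(u,u')$ of tuples such that

$$\operatorname{Cov}\Big(\sum^{\ne}\phi(u)h(u),\sum^{\ne}\psi(u)h(u)\Big)=\int\phi(u)\psi(u')\,\mathrm d\Gamma$$

for bounded $\phi,\psi$ of bounded support. Let $\Gamma_{\mathbf{kl}}(f)$ be the integral of $f$ over $\{u_1\in C(\mathbf k),\,u_1'\in C(\mathbf l)\}$. By Lemma E.1, $|\Gamma_{\mathbf{kl}}(\phi\otimes\psi)|\le c\,\omega(\mathrm d(\mathbf k,\mathbf l))$ for complex $\phi,\psi$ bounded by one.

Fix a smooth, compactly supported $\chi$ equal to one on $[-1,1]^d$, and put $\chi_L(u,u')=\chi((u_1-u_1')/L)$. By Fourier inversion, $\chi_L$ is a mixture of the products $e^{i\xi\cdot u_1/L}e^{-i\xi\cdot u_1'/L}$, with an integrable weight that does not depend on $L$. Hence

$$|\Gamma_{\mathbf{kl}}((1-\chi_L)\,\phi\otimes\psi)|\le c\,\omega(\mathrm d(\mathbf k,\mathbf l))\,\mathbf 1\{\mathrm d(\mathbf k,\mathbf l)>L-1\}.\tag{A.1}$$

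The measure $A\mapsto\int\mathbf 1\{u_1\in A\}\chi_L\,\mathrm d\Gamma$ is translation invariant, and thus a multiple of Lebesgue measure. Letting $L\to\infty$ and using (A.1) gives $\sum_{\mathbf k,\mathbf l}\Gamma_{\mathbf{kl}}(\mathbf 1\{u_1\in A\})=|A|\Sigma$ for bounded $A$. So, for translates $A,A'$ of $bB$ with $b\ge1$,

$$|A\cap A'|\Sigma-\operatorname{Cov}(T_A,T_{A'})=\sum_{\mathbf k,\mathbf l}\Gamma_{\mathbf{kl}}(f),\tag{A.2}$$

where $f=\mathbf 1\{u_1\in A\cap A'\}-\mathbf 1\{u\in A^p\}\mathbf 1\{u'\in A'^p\}$.

If $\mathrm d(\mathbf k,\mathbf l)=r$, then $\Gamma_{\mathbf{kl}}(f)=0$ unless $\mathbf k$ lies within distance $r+R+1$ of $\partial A\cup\partial A'$. As $B$ is a template, there are at most $cb^{d-1}(1+r)^d$ such $\mathbf k$. Since $\sum_r r^{2d-1}\omega(r)<\infty$,

$$\big||A\cap A'|\Sigma-\operatorname{Cov}(T_A,T_{A'})\big|\le cb^{d-1}.\tag{A.3}$$

By (A.1) and the same count, replacing $f$ by $\chi_Lf$ changes (A.2) by at most $\varepsilon_Lb^{d-1}$, where $\varepsilon_L\to0$.

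Now take $A=A'=bB$. By translation invariance, $\chi_L\Gamma$ is the product of Lebesgue measure in $u_1$ and a finite measure $\Gamma_L$, of bounded support, on the relative positions $S=\{u_i-u_1,\,u'_i-u_1:i\le p\}$. Thus

$$\int\chi_Lf\,\mathrm d\Gamma=\int|\{x\in bB:x+S\not\subset bB\}|\,\Gamma_L(\mathrm dS).$$

We apply Kiderlen and Rataj (2017, Theorem 1.1) to the complement of $B$. It states that, for $B$ of finite perimeter and finite $S\ni0$,

$$b^{1-d}|\{x\in bB:x+S\not\subset bB\}|\to\int_{\partial^*B}\max_{s\in S}(s\cdot\mathbf n)\,\mathrm d\mathcal H^{d-1}.$$

Here $\partial^*B$ is the reduced boundary and $\mathbf n$ the outer normal. By the template condition, the left side is bounded uniformly in $b\ge1$ and in $S$ in the support of $\Gamma_L$. Therefore

$$b^{1-d}\int\chi_Lf\,\mathrm d\Gamma\to\Lambda_L(B):=\int_{\partial^*B}\lambda_L(\mathbf n)\,\mathrm d\mathcal H^{d-1},\qquad\lambda_L(\mathbf n)=\int\max_{s\in S}(s\cdot\mathbf n)\,\Gamma_L(\mathrm dS).$$

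Since $\varepsilon_L\to0$, Cauchy's criterion shows that $\Lambda(B)$ exists, and $\Lambda_L(\vartheta B)\to\Lambda(\vartheta B)$ uniformly in $\vartheta$. Finally, $\int\Lambda_L(\vartheta B)\,\mathrm d\vartheta$ equals $P(B)$ times the spherical mean of $\lambda_L$. Letting $L\to\infty$ proves (i).

### Part (ii)

We drop the index $n$ from $b_n$, $\nu_n$ and $\Theta_n$. Put

$$U_t=\frac{T_{B_n+t}-\mathbb ET_{B_n}}{|B_n|^{1/2}},\qquad\bar U=\int U_t\,\nu(\mathrm dt),\qquad V=\int U_tU_t^T\,\nu(\mathrm dt),$$

so that $\hat\varsigma_n=V-\bar U\bar U^T$. By (i), applied to $B$ and to $[0,1]^d$,

$$\mathbb EV=\Sigma-\frac{\Lambda(B)}{|B|b}+o(1/b),\qquad\varsigma_n=\Sigma+o(1/b).\tag{A.4}$$

Let $w(\mathbf l)=\nu\{t:C(\mathbf l)\cap(B_n+t)\ne\emptyset\}$. We claim that

$$\sum_{\mathbf l}w(\mathbf l)^2\le cb^d\Theta.\tag{A.5}$$

Choose $a>0$ with $g_B\ge|B|/2$ on $[-a,a]^d$, and partition $\mathbb R^d$ into cubes $Q_j$ of side $ab$. Then $\sum_j\nu(Q_j)^2\le4\Theta$. The set defining $w(\mathbf l)$ meets a bounded number of these cubes, and each cube is met for $O(b^d)$ values of $\mathbf l$. The Cauchy–Schwarz inequality gives (A.5).

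Let $M_{st}=\operatorname{Cov}(U_s,U_t)$ and $K_{st}=g_B((s-t)/b)/|B|$. By (A.3), $|M_{st}-K_{st}\Sigma|\le c/b$. Split each $U_t$ according to the cell containing $u_1$, and use Lemma E.1, (A.5) and $2w(\mathbf k)w(\mathbf l)\le w(\mathbf k)^2+w(\mathbf l)^2$. This gives

$$\iint|M_{st}|\,\mathrm d\nu\,\mathrm d\nu\le c\Theta,\qquad\iint|\operatorname{cum}(U_s^i,U_s^j,U_t^i,U_t^j)|\,\mathrm d\nu\,\mathrm d\nu\le cb^{-d}\Theta.$$

Also $\iint K_{st}\,\mathrm d\nu\,\mathrm d\nu\le|B_n|^{-1}\sum_{\mathbf l} w(\mathbf l)^2\le c\Theta$. Hence

$$\mathbb E|V-\mathbb EV|^2=\iint\{(\operatorname{tr}M_{st})^2+\operatorname{tr}(M_{st}^2)\}\,\mathrm d\nu\,\mathrm d\nu+O(b^{-d}\Theta)=\tau\Theta+O(\Theta/b).$$

In the same way, since $w\le1$, each coordinate of $\bar U$ has variance $O(\Theta)$ and fourth cumulant $O(b^{-d}\Theta)$. So $\mathbb E|\bar U\bar U^T|^2=\mathbb E|\bar U|^4=o(\Theta)$. Together with (A.4) and the triangle inequality in $L^2$, this proves (ii).

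### Part (iii)

The function $k(z)=g_B(z/b)^2/|B|^2$ is continuous and positive definite. It vanishes outside $[-cb,cb]^d$, and its integral is $k_0=b^d\mathcal E(B)/|B|^2$.

Let $\mu$ be Lebesgue measure on $W_n\oplus cb$, and write $\langle\nu,\mu\rangle=\iint k(s-t)\,\nu(\mathrm ds)\mu(\mathrm dt)$. As $\nu$ is carried by $W_n$, the Cauchy–Schwarz inequality gives

$$k_0^2=\langle\nu,\mu\rangle^2\le\langle\nu,\nu\rangle\langle\mu,\mu\rangle\le\Theta\,(n+2cb)^dk_0.$$

This is the lower bound. Under full overlap there are $N\sim n^d$ blocks, and $\Theta\le N^{-1}\sum_{z\in\mathbb Z^d}k(z)\sim k_0/n^d$ by Riemann summation. □

## B Proof of Theorem 4.1

Write $\mathcal E_0=\mathcal E(D)$. By Lemma E.2, $\mathcal J(D)=4\mathcal E_0/\pi^2=4\pi-64/(3\pi)=5.7757\ldots$

There are bounded open sets $B_k$ with smooth boundary such that $|B_k\triangle B|\to0$ and $P(B_k)\to P(B)$ (Maggi, 2012, Chapter 13). By (2.1) and the Hausdorff–Young inequality, $\mathcal E(B_k)\to\mathcal E(B)$. So it suffices to prove (4.1) for bounded open sets with smooth boundary. The case of equality then follows, because $I=1$ only for discs.

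### The case $I\ge7/6$

Scale $B$ so that $P(B)=2|B|$. Then $|B|=\pi I$ and $\mathcal J(B)=4\mathcal E(B)/|B|^2$.

The quantity $\mathcal E(B)$ measures the parallelograms with vertices in $B$, and we sort these by their shorter side. Let $B_z=B\cap(B+z)$. The function

$$g_{B_z}(y)=|B\cap(B+z)\cap(B+y)\cap(B+y+z)|$$

is symmetric in $(y,z)$, and its integral over $y$ is $g_B(z)^2$. Therefore

$$\mathcal E(B)=2\int\int_{|y|>|z|}g_{B_z}(y)\,\mathrm dy\,\mathrm dz.$$

Let $D_a$ be a disc of area $a$, and put $H(a,r)=\int_{|y|>r}g_{D_a}(y)\,\mathrm dy$. By Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), $D_a$ maximises $\int_A\int_A\mathbf 1\{|x-y|\le r\}\,\mathrm dx\,\mathrm dy$ among sets $A$ of area $a$. Applying this to $A=B_z$ gives

$$\mathcal E(B)\ge2\int H(g_B(z),|z|)\,\mathrm dz.\tag{B.1}$$

The function $H$ is non-decreasing and convex in $a$, because

$$\partial_a\,g_{D_a}(y)=\tfrac2\pi\arccos\big(\min\{1,\tfrac12|y|\sqrt{\pi/a}\}\big).$$

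Moreover $|B|-g_B(z)\le\frac12\int_{\partial B}|z\cdot\mathbf n|$. So the mean of $g_B$ over the circle $|z|=r$ is at least $|B|-rP(B)/\pi=|B|(1-2r/\pi)$.

By scaling, $H(a,r)=a^2G(r\sqrt{\pi/a})$, where $G(t)$ is the probability that two independent uniform points of $D$ are more than $t$ apart. Apply Jensen's inequality on circles in (B.1) and substitute $r=\pi u/2$. As $G$ is non-increasing and $I\ge7/6$,

$$\mathcal J(B)\ge4\pi^3\int_0^1u(1-u)^2\,G\Big(\frac{\mu u}{\sqrt{1-u}}\Big)\mathrm du,\qquad\mu^2=\frac{3\pi^2}{14}.\tag{B.2}$$

Viewing $g_D$ as a function of the radius, we have $G(t)=1-\frac2\pi\int_0^tg_D(s)s\,\mathrm ds$, with $g_D(0)=\pi$ and $g_D'(s)=-\sqrt{4-s^2}$. The binomial series gives

$$G(t)=1-t^2+\frac4{3\pi}t^3-\sigma(t)t^5,\qquad0\le t\le2,$$

where $\sigma$ is a power series with non-negative coefficients. Since $G(2)=0$, we get $\sigma(t)\le\sigma(2)=\frac1{3\pi}-\frac3{32}<\frac1{80}$.

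Restrict the integral in (B.2) to $u\le16/25$, where the argument of $G$ is less than $2$. The integral is then at least

$$A_1-\mu^2A_2+\frac{4\mu^3}{3\pi}A_3-\frac{\mu^5}{80}A_4.$$

After the substitution $u=1-s^2$ in the last two terms, all four $A_i$ are integrals of polynomials:

$$A_1=\int_0^{16/25}u(1-u)^2\,\mathrm du>0.07198,\qquad A_2=\int_0^{16/25}u^3(1-u)\,\mathrm du<0.02047,$$

$$A_3=2\int_{3/5}^1s^2(1-s^2)^4\,\mathrm ds>0.01460,\qquad A_4=2\int_{3/5}^1(1-s^2)^6\,\mathrm ds<0.00956.$$

Further, $\mu^2<2.115$, $4\mu^3/(3\pi)>1.305$ and $\mu^5/80<0.0814$. So the integral exceeds $0.0469$, and $\mathcal J(B)>5.816>1.005\,\mathcal J(D)$. This implies (4.1).

### The case $I\le7/6$

We use the following result, proved in Appendix C.

**Theorem B.1.** *Let $\Omega$ be bounded by a smooth Jordan curve of length $2\pi$, and let $|\Omega|=\pi(1-\delta)$ with $0\le\delta\le1/7$. There is a continuous function $\Psi$ with $0\le\pi\Psi\le5/2$ such that*

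$$\int_A\Psi\le\Big(\frac{\mathcal E(A)}{\mathcal E_0}\Big)^{1/4}\ \text{ for all bounded Borel sets }A,\qquad\int_\Omega\Big(\Psi-\frac1\pi\Big)\ge0.004\,\delta.$$

The boundary of $B$ consists of finitely many disjoint Jordan curves, with interiors $\Omega_0,\dots,\Omega_N$. Let $\Omega=\Omega_0$ have the largest area. Scale so that $P(\Omega)=2\pi$, and write

$$P(B)=2\pi(1+\ell),\qquad|\Omega|=\pi(1-\delta),\qquad|B|=\pi a.$$

Then $a=(1+\ell)^2/I$. A point off the curves lies in $B$ exactly when it lies in an odd number of the $\Omega_i$. The isoperimetric inequality therefore gives

$$|B\triangle\Omega|\le\sum_{i\ge1}|\Omega_i|\le\pi\ell^2,\qquad|B|\le|\Omega|^{1/2}\sum_{i\ge0}|\Omega_i|^{1/2}\le\pi(1+\ell)\sqrt{1-\delta}.$$

The second bound says that $1+\ell\le I\sqrt{1-\delta}$. Hence $\ell\le1/6$, $1-\delta>1/2$ and $6/7\le a\le7/6$. The first bound now gives $a\le1-\delta+\ell^2\le(1-\delta)(1+\ell)^2$. Thus $1-\delta\ge1/I$, and $\delta\le1/7$.

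Theorem B.1 applies. Since $|\Psi-1/\pi|\le3/(2\pi)$,

$$(\mathcal E(B)/\mathcal E_0)^{1/4}\ge a+\int_B(\Psi-1/\pi)\ge a+0.004\,\delta-\tfrac32\ell^2.$$

For $\ell\le1/6$ we have $\sqrt{1+\ell}\ge1+0.48\ell$ and $\frac74\ell^2\le0.3\ell$. Consequently

$$\Big(\frac{\mathcal J(B)}{\mathcal J(D)}\Big)^{1/4}=\frac{\sqrt{1+\ell}}a\Big(\frac{\mathcal E(B)}{\mathcal E_0}\Big)^{1/4}\ge\sqrt{1+\ell}\,\big(1+0.003\,\delta-\tfrac74\ell^2\big)\ge1+0.003\,\delta+0.15\,\ell.$$

Finally $a\ge1-\delta-\ell^2$, so $1-1/I=1-a/(1+\ell)^2\le\delta+2\ell$. Hence $\mathcal J(B)/\mathcal J(D)\ge1+0.012(1-1/I)$, which implies (4.1). □

## C Proof of Theorem B.1

### Fourier coefficients of the boundary

Following Hurwitz (1902), parametrise $\partial\Omega\subset\mathbb C$ counterclockwise by arc length, as $z(s)=\sum_kc_ke^{iks}$. Then $\sum k^2|c_k|^2=1$ and $\sum k|c_k|^2=1-\delta$. After a rigid motion, $c_0=0$ and $c_1=1-\eta$ with $0\le\eta\le1$. Put $x=|c_{-1}|$. We have

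$$\delta=\sum_{k\ne1}k(k-1)|c_k|^2,\qquad S:=\sum_{k\ne1}k^2|c_k|^2=2\eta-\eta^2.\tag{C.1}$$

The function $f(s)=-ie^{-is}z'(s)=\sum_k kc_ke^{i(k-1)s}$ has modulus one. So $1-\operatorname{Re}f$ is non-negative with mean $\eta$, and its Fourier coefficients are at most $\eta$ in modulus. The first two coefficients give

$$|c_2|\le\eta,\qquad3|c_3|\le x+2\eta.\tag{C.2}$$

By (C.1), $S\le2\delta$, so $\eta<1/2$. Since $k^2\le\frac32k(k-1)$ for $k\ge3$ and for $k\le-2$, we also have

$$S\le\tfrac32\delta-2x^2+|c_2|^2\le\tfrac32\delta-2x^2+\eta^2.$$

Thus $\eta(1-\eta)\le\frac34\delta<\frac7{64}$. Using also $2x^2\le\delta$, we obtain

$$\eta<\tfrac18,\qquad\eta\le\tfrac67\delta,\qquad x<0.27,\qquad m:=(1-\eta)^2-x^2\ge1-\tfrac3{14}-\tfrac1{64}>0.77.\tag{C.3}$$

Next we show that

$$Y:=\sum_{|k|\ge2}|c_k|^2\le\frac\delta5-\frac{x^2}6.\tag{C.4}$$

By (C.1), $\delta\ge2x^2+2|c_2|^2+6(Y-|c_2|^2)$. So $Y\le\frac16\delta-\frac13x^2+\frac23\eta^2$, and this gives (C.4) when $\eta\le\delta/2$.

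Otherwise $\beta=\eta/\delta$ lies in $(1/2,6/7]$. In the sum

$$\tfrac18(2\delta-S)=\sum_{k\ne1}\tfrac18k(k-2)|c_k|^2,$$

the weights are at least one for $k\le-2$ and $k\ge4$. They equal $\frac38,0,\frac38$ for $k=-1,2,3$. By (C.2), $|c_3|^2\le\frac13x^2+\frac23\eta^2$. Hence

$$\begin{aligned}Y&\le\tfrac18(2\delta-S)-\tfrac38x^2+|c_2|^2+\tfrac58|c_3|^2\\&\le\frac{\delta-\eta}4+\frac{37}{24}\eta^2-\frac{x^2}6\ \le\ \delta\Big(\frac{1-\beta}4+\frac{37}{168}\beta^2\Big)-\frac{x^2}6.\end{aligned}$$

The last bracket is convex in $\beta$, and it is less than $1/5$ at $\beta=1/2$ and at $\beta=6/7$. This proves (C.4).

### Comparison with an ellipse

The real linear map $M\zeta=c_1\zeta+c_{-1}\bar\zeta$ has singular values $1-\eta\pm x$ and determinant $m$. The curve $\gamma(s)=Me^{is}$ runs counterclockwise around the ellipse $MD$. With $\Phi$ as in Lemma E.2, define

$$\Psi(y)=m^{-1/4}\mathcal E_0^{-1}\Phi(M^{-1}y).$$

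By (C.3), $m^{-1/4}<1.068$, so $0\le\pi\Psi\le1.068\,\pi^3/\mathcal E_0<5/2$. Plancherel's theorem, Hölder's inequality and (2.1) give $\int_A\Phi\le\mathcal E(A)^{1/4}\mathcal E_0^{3/4}$. Applied to $M^{-1}A$, this is the first assertion of the theorem.

By Lemma E.2, $\int_{MD}\Psi=m^{3/4}$, and $\Psi$ equals $\psi_0=\frac3{4\pi}m^{-1/4}$ on $\gamma$. Moreover $\Psi$ is Lipschitz with constant

$$L=\frac{4m^{-1/4}}{\mathcal E_0(1-\eta-x)}.$$

Put $F=\Psi-\psi_0$ and $\Delta=\int_\Omega F-\int_{MD}F$. By the weighted inequality of arithmetic and geometric means,

$$\int_\Omega\Psi=\tfrac14m^{3/4}+\tfrac34m^{-1/4}(1-\delta)+\Delta\ge(1-\delta)^{3/4}-|\Delta|.\tag{C.5}$$

To bound $\Delta$, let $w=z-\gamma$ and $z_t=\gamma+tw$ for $0\le t\le1$. Stokes' theorem, applied to a primitive of the form $F\,\mathrm dy_1\wedge\mathrm dy_2$, gives

$$\Delta=\int_0^1\int_0^{2\pi}F(z_t(s))\,\det(w(s),z_t'(s))\,\mathrm ds\,\mathrm dt.$$

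The intermediate curves need not be simple for this identity to hold. Now

$$|F(z_t)|\le Lt|w|,\qquad|z_t'|\le(1-t)(1-\eta+x)+t,\qquad\int_0^{2\pi}|w|^2\,\mathrm ds=2\pi Y.$$

Therefore

$$|\Delta|\le2\pi LY\Big(\frac{1-\eta+x}6+\frac13\Big)=\frac{8\pi}{\mathcal E_0}\cdot\frac{m^{-1/4}}6\cdot\frac{3-\eta+x}{1-\eta-x}\,Y.$$

The last fraction increases with $\eta$. By (C.3), (C.4) and $\delta\le1/7$,

$$\frac{3-\eta+x}{1-\eta-x}\,Y\le\frac{23+8x}{7-8x}\Big(\frac15-\frac76x^2\Big)\delta\le0.735\,\delta.$$

For the second inequality, multiply by $7-8x>0$ and drop the favourable cubic term. What remains is $0.545-7.48x+\frac{161}6x^2\ge0$, and this quadratic has negative discriminant.

Since $8\pi/\mathcal E_0<1.764$, we get $|\Delta|\le1.764\cdot1.068\cdot0.1225\,\delta\le0.231\,\delta$. On the other hand, by concavity on $[0,1/7]$,

$$(1-\delta)^{3/4}-(1-\delta)\ge7\{(6/7)^{3/4}-6/7\}\,\delta\ge0.235\,\delta.$$

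With (C.5), this gives $\int_\Omega\Psi\ge1-\delta+0.004\,\delta$, which is the second assertion. □

## D Proof of Proposition 4.3

As in Appendix B, we may assume that $B$ is bounded and open with smooth boundary. The boundary of $B\cap(B+z)$ lies in the union of $\partial B\cap(\bar B+z)$ and $\bar B\cap(\partial B+z)$. By the isoperimetric inequality and Fubini's theorem,

$$d|D|^{1/d}\int g_B^{1-1/d}\le\int P(B\cap(B+z))\,\mathrm dz\le2P(B)|B|.$$

Hölder's inequality gives

$$|B|^{2d+2}=\Big(\int g_B\Big)^{d+1}\le\Big(\int g_B^{1-1/d}\Big)^d\,\mathcal E(B).$$

Hence $\mathcal J(B)\ge(d/2)^d|D|$.

The sharp Young inequality (Beckner, 1975) states that $\|f*f\|_2^2\le(16/27)^{d/2}\|f\|_{4/3}^4$. Taking $f=\mathbf 1_D$ gives $\mathcal J(D)\le d^d|D|(16/27)^{d/2}$, and the first claim follows.

For the unit cube, $P=2d$ and $\mathcal E=(2/3)^d$. So $\mathcal J([0,1]^d)/\mathcal J(D)\ge3^{d/2}/|D|$, and the second claim follows from $|D|\le(2\pi e/d)^{d/2}$. □

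## E Lemmas

**Lemma E.1.** *Assume ($\mathcal H1$)–($\mathcal H3$). There is a bounded function $\omega$ with $\sum_rr^{3d-1}\omega(r)<\infty$ and the following property. Let $k\in\{2,4\}$ and*

$$Y_i=\sum^{\ne}_{u\in\mathbf X^p}\mathbf 1\{u_1\in C(\mathbf l_i)\}\,\phi_i(u)\,h_{j_i}(u),\qquad i=1,\dots,k,$$

*where the $h_{j_i}$ are coordinates of $h$ and the $\phi_i$ are measurable complex functions bounded by one. Then $|\operatorname{cum}(Y_1,\dots,Y_k)|\le\omega(r)$, where $r=\max_{i,j}\mathrm d(\mathbf l_i,\mathbf l_j)$. In particular, these bounds are summable over $\mathbf l_2,\dots,\mathbf l_k$.*

*Proof.* The argument is standard. By multilinearity we may take the $\phi_i$ real. By ($\mathcal H2$), the $Y_i$ are uniformly bounded in $L^{4+\epsilon}$, which handles bounded $r$.

Sorting the $\mathbf l_i$ along a suitable coordinate splits them into two groups at distance at least $r/3$. The two groups of variables depend on $\mathbf X$ in sets of volume at most $3v$, at distance at least $r/3-1-2R$. Davydov's inequality (see Doukhan, 1994) states that

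$$|\operatorname{Cov}(U,V)|\le8\alpha^{1-1/a-1/b}\|U\|_a\|V\|_b\quad\text{for }1/a+1/b<1,$$

where $\alpha$ is the mixing coefficient of $U$ and $V$. Hence, if the two groups are made independent, each mixed moment changes by at most $c\,\alpha_{3v}(r/3-1-2R)^{\epsilon/(4+\epsilon)}$. After this change the cumulant is zero. The claim follows from ($\mathcal H3$). □

**Lemma E.2.** *Let $d=2$ and $\Phi=\mathbf 1_D*\mathbf 1_D*\mathbf 1_D$. Then $0\le\Phi\le\pi^2$ and $\int_D\Phi=\mathcal E_0=\pi^3-16\pi/3$. On the unit circle, $\Phi=3\mathcal E_0/(4\pi)$. Moreover $\Phi$ is continuously differentiable with $|\nabla\Phi|\le4$.*

*Proof.* Since $\Phi=\mathbf 1_D*g_D$, we have $0\le\Phi\le\pi^2$ and $\int_D\Phi=\int g_D^2$. We write radial functions as functions of the radius. For $r=2\sin(\theta/2)$ with $0\le\theta\le\pi$, we have $g_D(r)=\pi-\theta-\sin\theta$ and $r\,\mathrm dr=\sin\theta\,\mathrm d\theta$. The circle of radius $r$ about a point of $\partial D$ meets $D$ in an arc of angle $\pi-\theta$. Hence

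$$\mathcal E_0=2\pi\int_0^\pi(\pi-\theta-\sin\theta)^2\sin\theta\,\mathrm d\theta=\pi^3-\frac{16\pi}3,$$

$$\Phi(1)=\int_0^\pi(\pi-\theta-\sin\theta)(\pi-\theta)\sin\theta\,\mathrm d\theta=\frac{3\pi^2}4-4=\frac{3\mathcal E_0}{4\pi}.$$

By the divergence theorem,

$$\Phi'(1)=-2\int_0^\pi(\pi-\theta-\sin\theta)\cos\theta\,\mathrm d\theta=-4.$$

The Fourier transform of $\mathbf 1_D$ is $2\pi J_1(|\xi|)/|\xi|$, where $J_1$ is the Bessel function. So $|\xi|\widehat\Phi(\xi)$ is integrable, $\Phi$ is continuously differentiable, and

$$\Phi'(r)=-4\pi^2\int_0^\infty J_1(t)^3J_1(rt)\,\frac{\mathrm dt}t.$$

The measure $\mathrm dt/t$ is invariant under dilations. Hölder's inequality therefore gives

$$|\Phi'(r)|\le4\pi^2\int_0^\infty J_1(t)^4\,\frac{\mathrm dt}t=|\Phi'(1)|=4.\qquad\square$$
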